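# Monotone and Invertible Edge Explanations under Arbitrary Membership Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-explainable graph models describe an edge through the quantities that predict it. In the Archetypal Compositional Edge model (ACE), this description is an allocation of the edge across $K$ archetypes. Its known response guarantee covers one archetype at a time: raising a single membership increases the corresponding allocation log-odds at a rate between $1-\kappa$ and $1+\kappa$, where $\kappa=\sqrt{(K-2)/(K-1)}$. However, memberships can change together, and raising two of them can lower both of their allocations. We extend the guarantee to every direction of intervention, for every $K\ge3$ and with the same constants. Each direction determines an explicit log-contrast of the allocation that increases at the guaranteed rate, whatever the endpoints. The constants are optimal. It follows that, with one endpoint fixed, the allocation is a bi-Lipschitz bijection of the simplex. Every target explanation is therefore attained by exactly one membership vector, which a multiplicative iteration computes.

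## 1 Introduction

Many graph models represent a node by its memberships in latent groups (Airoldi et al., 2008). These memberships form a composition, whose information lies in the ratios of its parts (Aitchison, 1982). Nakis et al. (2026) use this geometry to predict links. Djurhuus et al. (2026) carry it to the edges with ACE, which divides the odds of each edge among archetype-specific channels. The resulting allocation is the explanation of the edge.

To use such an explanation, one needs to know how it moves with the memberships. Theorem 3.2 of Djurhuus et al. (2026) answers this along the $K$ lines on which one part changes and all other ratios stay fixed. It leaves open what happens in other directions, which allocations can be reached, and whether different memberships can give the same explanation. Applying it one archetype at a time does not settle these questions, because each step disturbs the channels adjusted earlier.

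We resolve all three questions. Our contributions are threefold. **(i)** We prove the two-sided response bound for arbitrary interventions, with no loss in the constants. **(ii)** We show that every allocation, of one edge or averaged over a neighbourhood, comes from exactly one membership vector, and that the inverse is Lipschitz and computable. **(iii)** We prove that the response constants are sharp and that two simpler extensions are false.

## 2 Related Work

The closest result is the one-archetype theorem of Djurhuus et al. (2026), whose model and complement-distance identity we use. Its proof relies on the targeted complement distance staying constant, which fails in a general direction. Inverting a share map is also a classical problem in demand estimation. Known sufficient conditions include connected substitutes (Berry et al., 2013), and our iteration is a damped form of the update of Berry et al. (1995). ACE violates the substitutes condition when $K\ge4$. We instead establish strong accretivity (Kato, 1967), that is, strong monotonicity in a non-Euclidean norm. The passage from this property to a convergent iteration is standard (Davydov et al., 2023). The new step is to find a suitable norm and prove the sharp bound in it. That norm is a sum-zero version of the $\ell_1$–$\ell_2$ interpolation norm used by Montgomery-Smith (1990). Our proof adapts the equal-variable method (Cîrtoaje, 2007) and the single-crossing argument of Fellman (1976) and Jakobsson (1976). A limiting case of Lemma C.2 is the known bound on sample kurtosis (Dalén, 1987).

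## 3 Proposed Method

**Preliminaries.** Fix $K\ge3$ and put
$$n=K-1,\quad \varepsilon=\frac1n,\quad \alpha=1+\varepsilon,\quad \kappa=\sqrt{1-\varepsilon},\quad \rho=1-2\varepsilon,\quad \eta=\frac1{n-1}.$$
Let $\mathcal S$ be the open simplex with $K$ parts, and let $\mathcal C$ divide a positive vector by its sum. Write $H_r$ for the sum-zero subspace of $\mathbb R^r$, $\Pi$ for the orthogonal projection onto $H_K$, and $\|\cdot\|$ for the Euclidean norm. We write $u\equiv v$ when $u-v$ is a multiple of $\mathbf 1$. Scalar functions and the product $\circ$ act componentwise. The Aitchison distance is $d_A(x,x')=\|\Pi(\log x-\log x')\|$.

**Channels and allocation.** For endpoints $x,y\in\mathcal S$, let $b=\log x-\log y$, and let $\bar b_{-k}$ be the mean of the entries other than $b_k$. The complement distances and allocation of ACE are
$$D_k(b)=\Big(\sum_{j\ne k}(b_j-\bar b_{-k})^2\Big)^{1/2},\qquad \omega(x,y)=\mathcal C\big(x\circ y\circ e^{-D(b)}\big).$$
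An intervention in direction $v\in\mathbb R^K$ is the path $x(t)=\mathcal C(x\circ e^{tv})$, with allocation $\omega(t)=\omega(x(t),y)$. For $v=e_k$, Djurhuus et al. (2026) prove that every difference quotient of $\log\frac{\omega_k(t)}{1-\omega_k(t)}$ lies in $[1-\kappa,1+\kappa]$.

**Aligned contrasts.** A general intervention has no single target channel, so we measure its effect by a log-contrast. Define
$$\mathcal B=\{s\in H_K:\ \|s\|_\infty\le1,\ \|s\|^2\le2\},\qquad \|v\|_{\mathcal B}=\max_{s\in\mathcal B}\langle s,v\rangle .$$
We say that $s\in\mathcal B$ is *aligned* with $v$ if it attains this maximum, and we put $d_{\mathcal B}(x,x')=\|\log x-\log x'\|_{\mathcal B}$. Since $\alpha s_k^2\le\|s\|^2$ on $H_K$,
$$\sqrt\alpha\,\|v\|\le\|v\|_{\mathcal B}\le\sqrt2\,\|v\|\qquad(v\in H_K).\tag{1}$$

An aligned contrast can be computed in $O(K)$ time. Let $0\ne v\in H_K$ and let $k$ maximise $|v_k|$. If $2v_k^2<\|v\|^2$, take $s=\sqrt2\,v/\|v\|$. Otherwise we call coordinate $k$ *dominant*. Write $v\equiv ae_k+h$ with $h\in H_K$ and $h_k=0$, and take
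$$s=\operatorname{sgn}(a)\Big(e_k-\varepsilon\sum_{\ell\ne k}e_\ell\Big)+\kappa\frac h{\|h\|},\tag{2}$$
omitting the last term if $h=0$. In this case $\|v\|_{\mathcal B}=|a|+\kappa\|h\|$ (see Appendix B).

**Response to arbitrary interventions.** All $K$ complement distances may now change at once. The following result shows that, measured by an aligned contrast, they offset at most a fraction $\kappa$ of the intervention.

**Theorem 3.1** (Monotone allocation in every direction)**.** *Let $K\ge3$, let $v\in\mathbb R^K$, and let $s$ be any contrast aligned with $v$. For all $x,y\in\mathcal S$ and $t_2>t_1$, the function $L_s(t)=\langle s,\log\omega(t)\rangle$ satisfies*
$$(1-\kappa)\|v\|_{\mathcal B}\,(t_2-t_1)\ \le\ L_s(t_2)-L_s(t_1)\ \le\ (1+\kappa)\|v\|_{\mathcal B}\,(t_2-t_1).\tag{3}$$

Theorem 3.1 contains the one-archetype theorem. For $v=e_k$ we have $\|v\|_{\mathcal B}=1$, and every $e_k-e_\ell$ with $\ell\neq k$ is aligned. Thus (3) bounds the increments of each $\log(\omega_k/\omega_\ell)$, and hence those of the log-odds $-\log\sum_{\ell\ne k}\omega_\ell/\omega_k$. The proof is in Appendices A–D.

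**Target explanations.** The contrast depends only on the direction, so it works on all edges of a node at once. For neighbours $y^{(1)},\dots,y^{(m)}\in\mathcal S$ and weights $\pi_j\ge0$ summing to one, define the mean explanation
$$\Omega(x)=\mathcal C\Big(\exp\sum_j\pi_j\log\omega(x,y^{(j)})\Big).$$
For $m=1$, this is the allocation of a single edge.

**Theorem 3.2** (Every explanation is attained exactly once)**.** *The map $\Omega:\mathcal S\to\mathcal S$ is a bijection. For all $x,x'\in\mathcal S$,*
$$(1-\kappa)\,d_{\mathcal B}(x,x')\le d_{\mathcal B}(\Omega(x),\Omega(x'))\le3\,d_{\mathcal B}(x,x'),\tag{4}$$
$$\sqrt{\alpha/2}\,(1-\kappa)\,d_A(x,x')\le d_A(\Omega(x),\Omega(x'))\le(1+\sqrt{2\alpha})\,d_A(x,x').\tag{5}$$
*For any target $w_\star\in\mathcal S$ and $0<\gamma<(1-\kappa)/9$, the iteration $x\leftarrow\mathcal C\big(x\circ(w_\star/\Omega(x))^\gamma\big)$ converges geometrically to $\Omega^{-1}(w_\star)$ from every starting point.*

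The one-archetype theorem allows one entry of the allocation to be prescribed. Theorem 3.2 prescribes all entries, and the required intervention has size at most $d_{\mathcal B}(w_\star,\Omega(x))/(1-\kappa)$. It also shows that an allocation and one endpoint determine the other endpoint. On a connected graph, one node's composition and the allocations along a spanning tree therefore determine every composition (proof in Appendix B).

## 4 Results & Discussion

**Sharpness.** The bounds are approached by endpoints that differ mainly in one archetype.

**Proposition 4.1** (Optimal constants)**.** *For every direction with a dominant coordinate and the contrast (2), neither constant in (3) can be improved. The lower constant in (4) cannot be improved, even if $\|\cdot\|_{\mathcal B}$ is replaced by any other norm on $H_K$. The lower constant in (5) is optimal up to a factor $1+o(1)$ as $K\to\infty$.*

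The worst-case Lipschitz constant of the inverse in Aitchison distance is therefore $(2\sqrt2+o(1))K$.

**Choice of contrast.** Two simpler ways to measure the response are to add up the allocations of the raised archetypes, or to use the direction itself as the contrast. Neither is monotone.

**Proposition 4.2** (Failure of simpler extensions)**.** *(a) For every $K\ge4$, there are endpoints at which the intervention $v=e_2+e_3$ strictly decreases both $\omega_2$ and $\omega_3$. (b) For every $K\ge5$, there are endpoints and $v\in H_K$ for which $\langle v,\log\omega(t)\rangle$ has negative derivative at $t=0$.*

Part (b) shows that the constraint $\|s\|_\infty\le1$ cannot be dropped from $\mathcal B$. Both propositions are proved in Appendix B.

## 5 Conclusion & Limitations

We extended the monotone response of ACE from single archetypes to all membership interventions, keeping the optimal constants $1\pm\kappa$. The allocation is consequently a global, stably invertible coordinate system for either endpoint. The results concern allocations in a fitted model. They do not give monotonicity of the edge probability or identifiability from the observed graph. We do not claim that the upper constants in (4) and (5), or the step size, are optimal.

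## A Complement Geometry

Call $b$ *regular* if every $D_k(b)$ is positive. The remaining vectors form the union of the $K$ proper subspaces $\operatorname{span}(\mathbf 1,e_k)$. At a regular $b$, the Jacobian $G=G(b)$ of $D$ has entries
$$G_{kk}=0,\qquad G_{kj}=(b_j-\bar b_{-k})/D_k\quad(j\ne k).$$
Each row is a sum-zero unit vector supported on $n$ coordinates, so $G\mathbf 1=0$ and $|G_{kj}|\le\kappa$. The matrix is unchanged by adding a constant to $b$ or scaling $b$ positively, and $G(-b)=-G(b)$. For $b,v\in H_K$,
$$D_k^2=\|b\|^2-\alpha b_k^2,\qquad (Gv)_k=\frac{\langle b,v\rangle-\alpha b_kv_k}{D_k}.\tag{6}$$
Along an intervention, $\frac d{dt}\log\omega\equiv v-Gv$.

**Operator norm.** Take $b\in H_K$ with $\|b\|=1$. Row $k$ of $G$ has inner product $D_k\le1$ with $b$. Hence
$$\|G-\mathbf 1b^\top\|_F^2=2\sum_k(1-D_k)\le2\sum_k(1-D_k^2)=2\alpha,$$
which gives
$$\|\Pi Gv\|\le\sqrt{2\alpha}\,\|v\|.\tag{7}$$

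The main work is to prove the following two estimates.

**Proposition A.1.** *Let $b$ be regular and $s\in\mathcal B$.*

*(i) If $|s_j|=1$, then $|\langle s,Ge_j\rangle|\le\kappa$.*

*(ii) If $\|s\|^2=2$, then $|\langle s,Gs\rangle|\le2\kappa$.*

For $K=3$, the set $\mathcal B$ is the hexagon with vertices $e_j-e_\ell$. Part (i) then follows from $|G_{\ell j}|\le\kappa$. In part (ii), $s$ is a vertex, and we apply (i) twice. Appendices C and D prove the two parts for $K\ge4$.

## B Proofs of the Main Results

**The explicit contrast.** Without a dominant coordinate, $\sqrt2v/\|v\|$ lies in $\mathcal B$ and is aligned by Cauchy–Schwarz. For (2), the case $h=0$ is immediate. Otherwise $|s_k|=1$ and $\|s\|^2=\alpha+\kappa^2=2$, so $s\in\mathcal B$, and
$$v\equiv\frac{\|h\|}\kappa s+\Big(|a|-\frac{\alpha\|h\|}\kappa\Big)s_ke_k .$$
The second coefficient is nonnegative because $a=\alpha v_k$ and $\|h\|^2=\|v\|^2-\alpha v_k^2\le\kappa^2v_k^2$. As $s$ is aligned with both $s$ and $s_ke_k$, it is aligned with $v$.

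*Proof of Theorem 3.1.* The set $\mathcal B$ is convex, and its inequality constraints are strict at $0$. The Karush–Kuhn–Tucker conditions therefore give
$$v\equiv\lambda s+\sum_{j:|s_j|=1}\mu_js_je_j,$$
with $\lambda,\mu_j\ge0$ and $\lambda=0$ unless $\|s\|^2=2$. Proposition A.1 yields, for every regular $b$,
$$|\langle s,Gv\rangle|\le\kappa\Big(2\lambda+\sum_j\mu_j\Big)=\kappa\langle s,v\rangle=\kappa\|v\|_{\mathcal B}.\tag{8}$$
If $b$ is regular, so is $b+tv$ for all but finitely many $t$. Integrating $L_s'=\langle s,v-Gv\rangle$ proves (3). The remaining endpoints follow by continuity. □

*Proof of Theorem 3.2.* In the coordinates $c=\Pi\log x$ and $c^{(j)}=\Pi\log y^{(j)}$, the map $\Omega$ becomes
$$F(c)=c+\sum_j\pi_j\big(c^{(j)}-\Pi D(c-c^{(j)})\big).$$
Suppose first that every $c-c^{(j)}$ is regular. For $v\in H_K$,
$$F(c+v)-F(c)=Jv,\qquad J=I-\sum_j\pi_j\int_0^1\Pi G(c-c^{(j)}+tv)\,dt .$$
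By (8), (7) and (1), every $u\in H_K$ with aligned contrast $s$ satisfies
$$\langle s,Ju\rangle\ge(1-\kappa)\|u\|_{\mathcal B},\qquad\|Ju\|\le(1+\sqrt{2\alpha})\|u\|,\qquad\|Ju\|_{\mathcal B}\le3\|u\|_{\mathcal B}.$$
Taking $u=v$ and using (1) gives (4) and (5).

Next take $u=v-\gamma Jv$. Pairing the identity $u+\gamma Ju=v-\gamma^2J^2v$ with a contrast aligned with $u$ gives
$$\|u\|_{\mathcal B}\le\frac{1+9\gamma^2}{1+\gamma(1-\kappa)}\|v\|_{\mathcal B}.$$
The factor is less than one. These bounds on increments extend to all $c$ by continuity. Thus $c\mapsto c-\gamma(F(c)-\Pi\log w_\star)$ is a contraction of $H_K$. This is the stated iteration, and its unique fixed point is the unique solution of $F(c)=\Pi\log w_\star$. □

*Proof of Propositions 4.1 and 4.2.* Let $v\equiv ae_k+h$ and $b=\sigma e_k+\delta g$. Here $\sigma=\pm1$, the vectors $g,h\in H_K$ vanish at $k$, and $\|g\|=1$. For small $\delta>0$ the vector $b$ is regular and $(Gv)_k=\langle g,h\rangle$. For $\ell\ne k$, we have $(Gv)_\ell\to\sigma(\kappa a+\varepsilon h_\ell/\kappa)$ as $\delta\downarrow0$. Modulo constants,
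$$v-Gv\ \longrightarrow\ \big((1+\sigma\kappa)a-\langle g,h\rangle\big)e_k+(1-\sigma\varepsilon/\kappa)h.\tag{9}$$

For $h=0$ the limit is $(1+\sigma\kappa)v$, which proves the claim about (4) in any norm. For $h\neq0$, take $g=-\sigma\operatorname{sgn}(a)h/\|h\|$. Pairing (9) with (2) gives $(1+\sigma\kappa)\|v\|_{\mathcal B}$, so (3) is sharp.

Now take $\sigma=-1$, $a=1$ and $g=h/\|h\|$. If $\|h\|=(1-\kappa)/2$, then $\|\Pi v\|\to1$ as $K\to\infty$, while the projection of (9) has norm $(1+o(1))(1-\kappa)/\sqrt2$. This proves the claim about (5). For general $\|h\|$, the inner product of (9) with $\Pi v$ is
$$(1-\kappa-\|h\|)/\alpha+(1+\varepsilon/\kappa)\|h\|^2 .$$
It takes negative values if $4\alpha(1-\kappa)(1+\varepsilon/\kappa)<1$. The left side decreases in $K$ and is below $0.87$ at $K=5$. This proves 4.2(b).

For 4.2(a), take $v=e_2+e_3$, $k=1$, $\sigma=-1$ and $g=-h/\|h\|$. Then $a=-2\varepsilon$, $h_2=h_3=\rho$ and $\|h\|^2=2\rho$. The derivatives of $\log(\omega_2/\omega_1)$ and $\log(\omega_3/\omega_1)$ tend to $1-\varepsilon/\kappa-\sqrt{2\rho}$, which is negative for $K\ge4$. Fix a small $\delta$, and let $y_1\to1$ with $x=\mathcal C(y\circ e^b)$. All log-ratio derivatives are unchanged, while $\omega_1\to1$ and hence $(\log\omega_1)'\to0$. So $\omega_2'$ and $\omega_3'$ are eventually negative. □

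## C The Coordinate Estimate

In Appendices C and D we assume $n\ge3$, so that $\eta\le1/2$. The endpoints no longer appear, and we reuse the letters $x,y,t$. Define
$$\mathcal X=\{x\in H_n:\|x\|^2=1+\eta\}\subset[-1,1]^n,\qquad \mathcal L=\Big\{d\in\mathbb R^n_{\ge0}:\|d\|^2\le\eta\Big(\sum_\ell d_\ell\Big)^2\Big\}.$$
Membership in $\mathcal L$ is an upper bound on the coefficient of variation. For $x\in\mathcal X$ we have $\mathbf 1\pm x\in\mathcal L$, since $n+1+\eta=\eta n^2$.

**Three-valued vectors.** A vector $(x_+,x_0,\dots,x_0,x_-)\in\mathcal X$ with $x_+\ge x_0\ge x_-$ can be written as
$$x_+=p+\eta q,\quad x_0=\eta(q-p),\quad x_-=-q-\eta p,\qquad p,q\ge0,\quad p^2+q^2+2\eta pq=1.\tag{10}$$
Put $\nu=\sqrt{2/(1-\eta)}\le2$. Expanding the definition shows that a nonnegative vector $(d_+,d_0,\dots,d_0,d_-)$ lies in $\mathcal L$ exactly when
$$|d_++d_--d_0|\le\nu\sqrt{d_+d_-}.\tag{11}$$

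**Lemma C.1** (Reduction to three values)**.** *Let $f$ be smooth near $[-1,1]$ and nonnegative on $[-1,1]$. Suppose that for every real $m$, the third derivative of $(f-m)^2$ is a positive function times a strictly increasing function. If $f(x)\in\mathcal L$ for all vectors (10), then $f(x)\in\mathcal L$ for all $x\in\mathcal X$.*

*Proof.* Let $x$ maximise $\sum f(x_\ell)^2-\eta(\sum f(x_\ell))^2$ on the sphere $\mathcal X$. Put $m=\eta\sum f(x_\ell)$ and $\varphi=(f-m)^2$. The Lagrange conditions read $\varphi'(x_\ell)=\lambda_0+\lambda_1x_\ell$. If $x_i=x_j$ with $i\ne j$, the second-order condition in the tangent direction $e_i-e_j$ gives $\varphi''(x_i)\le\lambda_1$. By Rolle's theorem, $\varphi''=\lambda_1$ somewhere strictly between any two distinct coordinate values.

By hypothesis, $\varphi''$ strictly decreases and then strictly increases, with either part possibly absent. So there are at most three coordinate values. If there are three, then $\varphi''>\lambda_1$ at the outer two, and neither is repeated. If there are two, they cannot both be repeated. In both cases $x$ is a permutation of a vector (10). □

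**Lemma C.2** (A rational family)**.** *For $r>1$, let $f(x)=(1-x^2)/(r+x)$. Then $f(x)\in\mathcal L$ for all $x\in\mathcal X$.*

*Proof.* With $X=r+x$, we have $f=2r-X-(r^2-1)/X$, and
$$\big((f-m)^2\big)'''=\frac{12(r^2-1)}{X^4}\Big(2r-m-\frac{2(r^2-1)}X\Big).$$
By Lemma C.1 it suffices to check (11) on the vectors (10). If $pq=0$, one entry of $f(x)$ is zero and the others are equal, so (11) holds.

Otherwise put $\pi=q/(p+q)$ and $\pi'=1-\pi$. Then $X_0=\pi X_++\pi'X_-$, and
$$(1-x_+^2,\ 1-x_-^2,\ 1-x_0^2)\ \propto\ \big(\pi^2,\ \pi'^2,\ 1+(\nu^2-4)\pi\pi'\big).$$
With $u=\sqrt{X_-/X_+}$, condition (11) becomes
$$|\pi u^2+\pi'u^{-2}+1-\nu^2|\le\nu(\pi/u+\pi'u).$$
The lower bound holds for all $u>0$. Indeed, AM–GM gives $u^2+\nu/u\ge3(\nu^2/4)^{1/3}\ge\nu^2-1$, and likewise for $1/u$. The upper bound reads
$$\pi u^4-\nu\pi'u^3-(\nu^2-1)u^2-\nu\pi u+\pi'\le0 .$$
This quartic is positive at $0$ and at infinity, and has at most two positive roots by Descartes' rule. So the positive solutions form an interval. The same calculation applies to the denominators $X=1\pm x$, for which $f(x)=\mathbf 1\mp x\in\mathcal L$. The interval therefore contains $\sqrt{(1+x_-)/(1+x_+)}$ and $\sqrt{(1-x_-)/(1-x_+)}$, and our $u$ lies between them. □

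**Lemma C.3** (Columns of the Jacobian)**.** *Let $|T|\ne\varepsilon$, and put $L=T+\varepsilon x$, $Q=L^2+1-x^2$ and $c(x)=L/\sqrt Q$. Then $d=\mathbf 1-c(x)\in\mathcal L$ for all $x\in\mathcal X$.*

*Proof.* **Case $T>\varepsilon$.** Here $0<c\le1$. By Lemma C.2, the vector with entries
$$f=\frac{1-x^2}{T^2+\varepsilon^2+2\varepsilon Tx}=\frac{1-c^2}{c^2+\varepsilon^2(1-c^2)}$$
lies in $\mathcal L$. Moreover, $d=\varepsilon^2\theta(c)f$, where $\theta(c)=\frac{1+(n^2-1)c^2}{1+c}$. The function $\theta$ is convex and equals one at $0$ and at $\hat c=1/(n^2-1)$.

At most one $x_\ell$ is below $-1/\sqrt2$, since otherwise $\|x\|^2>1+2/(n-2)$. Every other coordinate has $c_\ell\ge\hat c$, because
$$c_\ell^{-2}\le1+n^2\frac{1-x_\ell}{1+x_\ell}\le1+6n^2\le(n^2-1)^2 .$$
Order the coordinates by decreasing $c_\ell$. Then $d_\ell$ and $f_\ell$ are nondecreasing, and $\theta(c_\ell)$ is nonincreasing. Rescale $d$ to have the same sum as $f$. The sequence $d_\ell-f_\ell$ sums to zero and changes sign at most once, from positive to negative. As $d_\ell+f_\ell$ is nondecreasing, $\sum(d_\ell-f_\ell)(d_\ell+f_\ell)\le0$. Hence $d\in\mathcal L$.

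**Case $T<-\varepsilon$.** The first case, applied to $(-T,-x)$, gives $\mathbf 1+c\in\mathcal L$. The vector $\mathbf 1-c$ has the same variance and a larger mean.

**Case $|T|<\varepsilon$.** Now $Q>0$ and $c'=(\varepsilon+Tx)Q^{-3/2}>0$ on $[-1,1]$. We first check the hypothesis of Lemma C.1. An increasing affine substitution $x\mapsto\beta$ sends the roots of $Q$ to $\pm1$. Since $L$ vanishes between these roots,
$$c=AE-A'/E,\qquad E=\sqrt{(1+\beta)/(1-\beta)},\qquad A,A'>0.$$
Let $W(E)=5E^3-2E+E^{-1}>0$ and $Z=AW(E)+A'W(1/E)$. Differentiating in $\beta$ gives
$$(1-\beta^2)^2\big((c-m)^2\big)'''=12(A^2E^4-A'^2E^{-4})-\tfrac32mZ .$$
The function $E^4W(E)$ increases and $E^{-4}W(E)$ decreases, because $35E^4-10E^2+3$ and $5E^4-6E^2+5$ are positive. Hence $E^4Z$ increases and $E^{-4}Z$ decreases. The right side divided by $Z$ is therefore strictly increasing, as required.

It remains to check (11) on the vectors (10). Since $d_+\le d_0\le d_-\le2$, we need
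$$(d_--d_0)+d_+\le\nu\sqrt{d_+d_-}.$$
If $d_-\le\nu^2d_+$, the left side is at most $d_-\le\nu\sqrt{d_+d_-}$. Assume instead that $d_+<d_-/\nu^2$, so that $c_+>\eta$. With $\tau=T-\kappa^2x_0$,
$$L_+=\tau+\eta q,\qquad L_-=\tau-\eta p,\qquad L_0=L_-+\eta q,$$
$$Q_+=\tau^2+2\eta\tau q+q^2,\qquad Q_-=\tau^2-2\eta\tau p+p^2,$$
$$Q_0=Q_-+q^2+2\eta q(\tau+p)=Q_++p^2+2\eta p(q-\tau).$$
The inequality $c_+>\eta$ forces $\tau>0$, and then $c_-\ge-\eta$. Also $c_-\le c(0)<1/3$. This forces $\tau\le p$, since otherwise $c_-\ge\sqrt{(1-\eta)/2}\ge1/2$. Consequently $Q_0\ge Q_+$. From $\eta(\tau+p)\le\sqrt{\tau^2-\tau p+p^2}\le\sqrt{Q_-}$ we also get $0\le\sqrt{Q_0}-\sqrt{Q_-}\le q$.

Put $a=\max(-c_-,0)\le\eta$. Since $q^2/Q_+=(1-c_+^2)/(1-\eta^2)\le\nu^2d_+/(1+\eta)$,
$$d_--d_0=\frac{\eta q-c_-(\sqrt{Q_0}-\sqrt{Q_-})}{\sqrt{Q_0}}\le\frac{\nu(\eta+a)\sqrt{d_+}}{\sqrt{1+\eta}}.$$
We have $4(\eta+a)^2\le(1+\eta)^3d_-$. This follows from $16\eta^2\le(1+\eta)^4$, using $d_-=1+a$ if $c_-\le0$, and $a=0$, $d_-\ge2/3$ otherwise. Thus
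$$d_--d_0\le\tfrac12\nu(1+\eta)\sqrt{d_+d_-}=(\nu-1/\nu)\sqrt{d_+d_-}.$$
Adding $d_+\le\sqrt{d_+d_-}/\nu$ completes the proof. □

*Proof of Proposition A.1(i).* We may take $s=e_j-w$, where $w_j=0$, $\sum w_\ell=1$ and $\|w\|\le1$. Shift and scale $b$ so that $x=(b_\ell)_{\ell\ne j}\in\mathcal X$, and put $T=\kappa^2b_j$. Then $b_j-\bar b_{-\ell}=L(x_\ell)$ and $\kappa^2D_\ell^2=Q(x_\ell)$, so $G_{\ell j}=\kappa c(x_\ell)$.

By continuity we may assume $|T|\ne\varepsilon$, so that $d=\mathbf 1-c(x)\in\mathcal L$. With $m=\eta\sum d_\ell$, this says $\|d-m\mathbf 1\|\le m$. Hence $\langle w,d\rangle\ge m-\|w\|m\ge0$, which is $\langle s,Ge_j\rangle\ge-\kappa$. Replacing $b$ by $-b$ gives the upper bound. □

## D The Quadratic Estimate

By the symmetry $b\mapsto-b$, Proposition A.1(ii) follows once we prove
$$\mathcal E:=\kappa^2\|v\|^2+\kappa\langle v,Gv\rangle\ge0\quad\text{for }0\neq v\in H_K\text{ with }2\|v\|_\infty^2\le\|v\|^2.\tag{12}$$

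**Angles and cases.** Normalise $b\in H_K$ by $\|b\|^2=\alpha$. By (6) we can write $b_k=\sin\vartheta_k$ and $D_k=\sqrt\alpha\cos\vartheta_k$, with $|\vartheta_k|<\pi/2$. Put $\psi=\arcsin\varepsilon<\pi/6$ and $\zeta=\cos\psi=\kappa\sqrt\alpha$. After relabelling, one of the following cases holds. Each specifies a sign $\sigma$ and an acute angle $\phi$.

* **Case I:** $\vartheta_1\ge\pi/4-\psi/2$. Take $\sigma=1$ and $\cos\phi=b_1$.
* **Case II:** $\vartheta_1\le-\pi/4-3\psi/2$. Take $\sigma=-1$ and $\cos\phi=-b_1$.
* **Case III:** every $\vartheta_k$ lies between these thresholds. Take $\sigma=1$ and $\phi=\pi/4+\psi/2$.

Define
$$\vartheta_*=\phi-\sigma\psi,\qquad B=\sin\phi/\cos\vartheta_*,\qquad\lambda=\alpha\cos\vartheta_*/\zeta.$$
Then $B-\sigma\varepsilon=\zeta\tan\vartheta_*\le\zeta\tan(\pi/4-\psi/2)=\kappa^2$. So $0<B\le1$ in Case I, $0<B\le\rho$ in Case II, and $B=1$ in Case III.

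Parametrise $\vartheta\in[-\phi-\sigma\psi,\vartheta_*]$ by
$$\sin\vartheta=\sin\vartheta_*-\lambda Bz,\qquad z=1-y,\qquad y\in[-\rho,1],$$
and put $M=\cos\vartheta_*/\cos\vartheta$ and $R=\zeta(\tan\vartheta_*-\tan\vartheta)\ge0$. Substitution gives
$$M^{-2}=1+\frac{Bz\,(2(B-\sigma\varepsilon)-\alpha Bz)}{\kappa^2},\qquad R=(B-\sigma\varepsilon)(1-M)+\alpha BzM.\tag{13}$$
The values of $M$ at $y=1,0,-\rho$ are respectively
$$1,\qquad M_0=(1+B^2-2\sigma\eta B)^{-1/2},\qquad\hat M=(1-2\sigma\varepsilon B)^{-1}.$$
The function $1/M$ is concave in $y$. The function $M$ is convex in $y$, and also in $R$, since the secant is a convex function of the tangent.

**The quadratic form.** In Cases I and II, sums run over $\ell\ne1$. There $b_\ell=-\sigma\varepsilon\cos\phi+\zeta x_\ell\sin\phi$ for some $x\in\mathcal X$. Hence $y_\ell=\varepsilon+\kappa^2x_\ell$, and
$$\sum y_\ell=\sum y_\ell^2=1,\qquad b\equiv\lambda(\sigma,By).$$
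Write $v=(t,-w)$, so that $t=\sum w_\ell$, and put $\theta=\langle y,w\rangle$. From Appendix A,
$$\kappa(Gv)_1=\varepsilon t-\theta,\qquad\kappa(Gv)_\ell=(\sigma t-B\theta)M_\ell+(B-\sigma\varepsilon-R_\ell)w_\ell .$$
Therefore
$$\mathcal E=t(t-\theta)+(\kappa^2+\sigma\varepsilon-B)\|w\|^2-(\sigma t-B\theta)\sum M_\ell w_\ell+\sum R_\ell w_\ell^2.\tag{14}$$
Define
$$\mathcal F(w)=\sum R_\ell w_\ell^2+B\Big(\sum z_\ell w_\ell\Big)\Big(\sum(1-M_\ell)w_\ell\Big).$$
In Case I, (14) rearranges to
$$\mathcal E=\mathcal F(w)+(1-B)\Big(\|w\|^2-t\sum(y_\ell+M_\ell-1)w_\ell\Big).\tag{15}$$
In Case III, let sums run over all $K$ indices. Then (6) and $\sum v_k=0$ give $\mathcal E=\mathcal F(v)$. In every case $\sum z_\ell=n-1$.

### D.1 Cases I and III

Put $\mu=1/8$ if $n\ge4$, and $\mu=1-5B/6$ if $n=3$.

**Lemma D.1.** *For all $w$, we have $\mathcal F(w)\ge\mu\sum_{y_\ell<0}R_\ell w_\ell^2$ in Case I, and $\mathcal F(w)\ge0$ in Case III.*

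*Proof.* Indices with $z_\ell=0$ contribute nothing and are omitted.

**Suppose $n\ge4$.** Then $\mathcal F=\zeta(X+UV/\alpha)$, where $\delta_\ell=\sin\vartheta_*-\sin\vartheta_\ell$ and
$$X=\sum(\tan\vartheta_*-\tan\vartheta_\ell)w_\ell^2,\quad U=\sum\delta_\ell w_\ell,\quad V=\sum(\sec\vartheta_*-\sec\vartheta_\ell)w_\ell .$$
It suffices to show $UV\ge-\frac78\alpha X$ in Case I and $UV\ge-\alpha X$ in Case III.

First let $\phi\le2\psi$, which occurs only in Case I. Then $\sum\delta_\ell=n\zeta\sin\phi\le2$ and $\sum\delta_\ell w_\ell^2\le X$. Since $\sin\psi\le1/4$,
$$\frac{|\sec\vartheta_*-\sec\vartheta_\ell|}{\delta_\ell}=\Big|\tan\frac{\vartheta_*+\vartheta_\ell}2\Big|\sec\vartheta_*\sec\vartheta_\ell\le\tan\psi\sec\psi\sec3\psi<0.4 .$$
Cauchy–Schwarz gives $|UV|\le0.8X$.

Now let $\phi>2\psi$. Then $S=\sin\phi$ lies in $[3\varepsilon/2,\sqrt{\alpha/2}]$. Consider the odd increasing function
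$$h(\vartheta)=\tan\vartheta-\tan(\vartheta/2)=\tan(\vartheta/2)\sec\vartheta=\frac{\tan\vartheta}{1+\cos\vartheta},$$
with values $h_*>0$ at $\vartheta_*$ and $h_\ell$ at $\vartheta_\ell$. Since $\sec\vartheta=1+h(\vartheta)\sin\vartheta$, we have $V=h_*U+\sum b_\ell(h_*-h_\ell)w_\ell$. Completing the square in $U$ and applying Cauchy–Schwarz gives
$$UV\ge-\frac X4\sum b_\ell^2\cdot\frac{h_*-h_\ell}{h_*}\cdot\frac{h_*-h_\ell}{\tan\vartheta_*-\tan\vartheta_\ell}.\tag{16}$$
The last factor lies in $[0,1]$. Since $\hat M\le2$, the middle factor is at most
$$1+\frac{h(\phi+\psi)}{h(\phi-\psi)}=1+\hat M\frac{S+\varepsilon}{S-\varepsilon}\le\frac{3S+\varepsilon}{S-\varepsilon}.$$
At $S=\sqrt{\alpha/2}$ this is below $5$, because $\varepsilon/S<1/3$.

In Case I, $\sum b_\ell^2\le\varepsilon+S^2$, so it suffices that
$$(\varepsilon+S^2)(3S+\varepsilon)\le\tfrac72\alpha(S-\varepsilon).$$
By convexity in $S$ we check only the endpoints. At $S=3\varepsilon/2$ the inequality reads $11(\varepsilon+9\varepsilon^2/4)\le\frac72(1+\varepsilon)$, which holds for $\varepsilon\le1/4$. At $S=\sqrt{\alpha/2}$ it follows from $\varepsilon+S^2\le0.7\alpha$ and the bound $5$ above.

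In Case III, $\sum b_\ell^2\le\alpha$. If $\vartheta_\ell\ge0$, the middle factor in (16) is at most $1$. If $\vartheta_\ell<0$, the last factor is at most $3/4$, because $\cos\vartheta_\ell\ge\frac12\cos\vartheta_*>1/3$. The sum in (16) is therefore at most $15\alpha/4$.

**Suppose $n=3$.** We treat Cases I and III together. Put
$$r=\frac{1-M}{Bz},\qquad e=B-\frac13-\frac43Bz,\qquad\chi=\frac R{Bz}=\frac43+re,\qquad\Phi=\frac{(1-r)^2}\chi .$$
By convexity of $M$, the function $r$ decreases in $z$ from $(3B-1)/2\le1$ to $-\hat M/2\ge-3/2$. Also $1\le M_0^2=(1-B+B^2)^{-1}\le4/3$.

For $z\le1$ we claim that $B\Phi\le1$. If $r\ge0$, then $e\ge-2/3$ gives $\chi\ge1-r$, so $\Phi\le1$. If $r<0$, then $M>1$, and (13) forces $e<0$. Hence $\chi\ge4/3$ and $|r|\le(M_0-1)/B\le(M_0^2-1)/(2B)\le1-B$. Thus $B\Phi\le\frac34B(2-B)^2<1$.

For $z>1$ we claim that $\Phi\le25/12$. Here $r\le0$ and $\chi\ge\frac43+\frac{1+B}3|r|$. Since $M$ is convex in $R$, the ratio $(M-1)/R$ is largest at $z=4/3$, where it equals $1/(3-B)$. So
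$$R\ge(3-B)(M-1),\qquad\text{that is,}\qquad\chi\ge(3-B)|r|.\tag{17}$$
Averaging the two bounds on $\chi$ with weights $3/4$ and $1/4$ gives $\chi\ge1+|r|$. Hence $\Phi\le2$ for $|r|\le1$. For $1\le|r|\le3/2$, (17) gives $\Phi\le(1+|r|)^2/(2|r|)\le25/12$.

Put $\mu_\ell=\mu$ if $z_\ell>1$, and $\mu_\ell=0$ otherwise. Since $\sum z_\ell=2$, at most one $z_\ell$ exceeds $1$, and it is at most $4/3$. For that index $B\Phi_\ell/(1-\mu)\le5/2$. Therefore
$$\sum\frac{Bz_\ell\Phi_\ell}{1-\mu_\ell}\le2+\frac32\cdot\frac43=4 .$$
Let $U=\sum Bz_\ell w_\ell$ and $V=\sum Bz_\ell(1-r_\ell)w_\ell$. By Cauchy–Schwarz, the product term in $\mathcal F$ is
$$U(U-V)\ge-V^2/4\ge-\sum(1-\mu_\ell)R_\ell w_\ell^2.\qquad\square$$

This proves (12) in Case III, and in Case I when $B=1$. For the remaining cases define
$$j(y)=\frac{M_0-M(y)}y,$$
extended continuously to $y=0$. Both $j$ and $j/M$ are nonincreasing, by convexity of $M$ and concavity of $1/M$. Hence
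$$M_0-1\le j\le\frac{\hat M-M_0}\rho,\qquad j\le\frac{M(1-M_0/\hat M)}\rho.\tag{18}$$

**Lemma D.2.** *In Case I with $B<1$, put $\Lambda=2-M_0$. For all $y\in[-\rho,1]$,*
$$(1-j)^2\le\Lambda^2+\frac{2\Lambda\mu}{1-B}\,R\,\mathbf 1\{y<0\}.$$

*Proof.* Since $M_0\le2/\sqrt3$, we have $5/6<\Lambda<2$. By (18), $1-j\le\Lambda$. We may therefore assume $j-1>\Lambda$, that is, $j>3-M_0$.

For $n\ge5$ this is impossible, since $\hat M\le1/\rho$ gives $j\le\rho^{-2}-M_0\le25/9-M_0$.

For $n=4$ we have $M_0\ge\sqrt3/2$ and $\hat M=2/(2-B)\le2$. The assumption and (18) give $\hat M>(3+M_0)/2>1.9$. Hence $B>0.9$, $\Lambda\ge1$ and $j-1\le3-2M_0<1.3$. Also $y<0$, because $j(0)\le M_0(2-M_0)\le1$. Then (13) gives $R\ge B-\varepsilon>0.65$. The right side of the claim exceeds $2$, while the left side is below $1.69$.

For $n=3$ we have $M_0\ge1$, and (18) gives $j\le2BM$. Moreover $(2B+1)M_0\le3$, since this is equivalent to $(1-B)(8-5B)\ge0$. The assumption thus forces $M>M_0$, and hence $y<0$ by convexity. By (17) it suffices to show, for $1\le M\le\hat M$, that
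$$\max(2BM-1,0)^2\le\Lambda^2+2\Lambda\mu\frac{(3-B)(M-1)}{1-B}.$$
By convexity in $M$ we check only the endpoints. At $M=1$, use $2B-1\le2BM_0-1\le\Lambda$. At $M=\hat M=:m\in(1,3)$, substitute $B=3(m-1)/(2m)$ and use $\Lambda\ge5/6$. It then suffices that
$$(3-m)(3m-4)^2\le\tfrac54(5-m)(m-1/m)\qquad(4/3\le m\le3).$$
The right side is concave, is positive at $4/3$, and exceeds $6.2$ at both $9/4$ and $3$. The left side is at most $500/81<6.2$, which settles $[9/4,3]$. On $[4/3,9/4]$ the left side is at most $\frac{25}{12}(3m-4)$. This linear function vanishes at $4/3$ and is below $6$ at $9/4$. □

*Proof of (12) in Case I with $B<1$.* The hypothesis on $v$ gives $|t|\le\|w\|$. Scale $v$ and choose its sign so that $\|w\|=1$ and $0\le t\le1$. We have $y+M-1=(1-\Lambda)+y(1-j)$. By AM–GM and Lemma D.2,
$$t\sum w_\ell y_\ell(1-j_\ell)\le t\sum\Big(\frac\Lambda2y_\ell^2+\frac{(1-j_\ell)^2}{2\Lambda}w_\ell^2\Big)\le t\Lambda+\frac\mu{1-B}\sum_{y_\ell<0}R_\ell w_\ell^2 .$$
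Equation (15) and Lemma D.1 now give
$$\mathcal E\ge(1-B)\big(1-(1-\Lambda)t^2-\Lambda t\big)=(1-B)(1-t)\big(1+(1-\Lambda)t\big)\ge0.\qquad\square$$

### D.2 Case II

Here $\sigma=-1$, $B\le\rho$ and $1/(1+B)\le M_0<1$. Put $\Delta(y)=j(y)-j(1)\ge0$, so that
$$M=M_0+(1-M_0)y-y\Delta .$$

**Bounds on the remainder.** First, $1-\hat M=2\varepsilon B/(1+2\varepsilon B)\ge2\varepsilon(1-M_0)$. By (18) this gives $j\le1-M_0$, and hence $\Delta\le2(1-M_0)$.

Second, let $\vartheta_0$ be the angle at $y=0$. The half-angle formulas give
$$-j=\frac{\alpha BM_0^2}\zeta\Big(\tan\vartheta+\sin\vartheta_0\sec\vartheta-\tan\frac{\vartheta+\vartheta_0}2\Big).$$
The secant is a 1-Lipschitz function of the tangent, and the subtracted term increases with $\vartheta$. Therefore
$$\Delta\le\frac{BM_0^2(1+|\sin\vartheta_0|)}{\kappa^2}R=\frac{B(1+|\sin\vartheta_0|)}{2B+\kappa^2(1-B)^2}R\le\frac R2 .$$
The last step uses $\sin\vartheta_0=\varepsilon(1-B)\cos\vartheta_*/\zeta\in[0,\varepsilon(1-B)]$, together with $2\varepsilon\le1-B$ and $B\le\kappa^2$. Multiplying the two bounds gives $\Delta^2\le(1-M_0)R$.

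*Proof of (12) in Case II.* Put $P=t+B\theta$. By AM–GM and $\sum y_\ell^2=1$,
$$\Big|P\sum y_\ell\Delta_\ell w_\ell\Big|\le\sum R_\ell w_\ell^2+\frac{1-M_0}4P^2 .$$
Substituting into (14) and using $\|w\|^2\ge\theta^2$ gives
$$\mathcal E\ge\frac{3+5M_0}4P^2-\big(2B+M_0(1+B)\big)P\theta+(\rho+B^2)\theta^2 .$$
This form is nonnegative if
$$(3+5M_0)\rho-4BM_0-B^2(1-M_0)-M_0^2(1+B)^2\ge0 .$$
Since $B\le\rho$, it suffices that
$$M_0^2(1+B)^2\le(3+M_0)\rho-\rho^2(1-M_0).$$
For $n\ge4$, we have $\rho\ge1/2$ and $M_0\ge1/2$. The left side is at most $2/(1+\eta)=1+\rho$, and the right side is at least $3\rho\ge1+\rho$. For $n=3$, we have $B\le1/3$ and $M_0>4/5$. The left side is at most $16/13$, and the right side exceeds $56/45>16/13$. □

The three cases prove (12), which completes the proof of Proposition A.1.
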